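\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{A note on counting bipartite simple games\\ by binary words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game is bipartite if its players fall into exactly two equivalence classes. Kurz and Samaniego determined the number of such games with $n\ge 2$ players, up to isomorphism. We give a short, self-contained proof of their formula. It encodes a game by a binary word of length $n+2$ and needs neither minimal winning vectors nor any summation.

\medskip

\noindent
\textbf{Keywords:} simple games, voting theory, monotone Boolean functions, lattice paths.
\end{abstract}

\section{Introduction}
\label{sec_intro}

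A committee that takes yes-no decisions can be described by listing the sets of members whose support carries a motion. This is the idea behind a simple game, see e.g.\ \cite{taylor}. If all members are interchangeable, then the rule is just a quota. The next case is that of bipartite simple games, which have exactly two kinds of members, for instance those of the two chambers of a parliament.

The subclass of complete bipartite games was counted in \cite{fibonacci} and again in \cite{dedekind}, and further subclasses were treated in \cite{bipartite}. The formula for all bipartite simple games is due to Kurz and Samaniego \cite[Theorem~2]{note}, whose proof is the only one we know of.\footnote{Our numbering and comparison refer to the arXiv version of \cite{note}. We have not consulted the text of the journal version.} They describe a game by the matrix of its $r$ minimal winning vectors and rewrite it in $2r+2$ auxiliary variables. They then sum binomial coefficients over $r$, discard the degenerate matrices by a case analysis, and handle $r=1$ on its own. These steps are carried out a second time for the games that are invariant under exchanging the two classes.

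Here we record the whole border between losing and winning instead, and we do so for all class sizes at once. The border is a word of length $n+2$ in two letters, and all such words but two occur. Exchanging the classes reverses the word and swaps the letters, and the degenerate cases are just quotas. Every term of the formula can be read off from this.

Several ingredients are borrowed. Recording only how many players of each class a coalition contains is standard, see \cite{carreras} and \cite[Definition~2.4]{fibonacci}. Encoding a Ferrers diagram by its boundary path is classical, see e.g.\ \cite[Chapter~1]{stanley}. The plan of counting with ordered classes, removing the degenerate cases, and then factoring out the exchange is that of \cite{note}. Our contribution is to notice that boundary paths make each count in this plan immediate. No result of the cited works is assumed; in particular, we neither use nor reprove the matrix parameterization in \cite[Theorem~1]{note}.

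Section~\ref{sec_preliminaries} fixes the notation, Section~\ref{sec_parameterization} turns games into tables of zeros and ones, and Section~\ref{sec_enumeration} counts these tables.

\section{Preliminaries}
\label{sec_preliminaries}

Throughout, $N$ is a set of $n\ge 2$ \emph{players}. Its subsets are the \emph{coalitions}.

\begin{definition}
A \emph{simple game} on $N$ is a function $v\colon 2^N\to\{0,1\}$ that is weakly increasing with respect to inclusion and has $v(\emptyset)=0$ and $v(N)=1$. Games $v$ on $N$ and $v'$ on $N'$ are \emph{isomorphic} if some bijection $\varphi\colon N\to N'$ satisfies $v'(\varphi(S))=v(S)$ for all $S\subseteq N$.
\end{definition}

\begin{definition}
Players $x,y$ of a simple game $v$ are \emph{equivalent} if $v(S\cup\{x\})=v(S\cup\{y\})$ for every coalition $S$ containing neither of them. The game is \emph{bipartite} if it has exactly two equivalence classes of players.
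\end{definition}

In other words, distinct players $x,y$ are equivalent iff the transposition $(x\,y)$ preserves $v$. Transitivity follows from $(x\,z)=(x\,y)(y\,z)(x\,y)$ for distinct $x,y,z$. If two coalitions contain equally many players of each class, then one can be turned into the other by replacing players with equivalent ones, one at a time. So $v(S)$ depends only on how many players of each class lie in $S$. In particular, all players are equivalent iff $v(S)$ depends only on $|S|$.

\section{A parameterization of bipartite simple games by tables}
\label{sec_parameterization}

\begin{definition}
Let $a,b\ge 0$ be integers with $a+b=n$. A \emph{table} of shape $(a,b)$ is a function
$$
  f\colon\{0,\dots,a\}\times\{0,\dots,b\}\to\{0,1\}
$$
that is weakly increasing in both arguments. Its \emph{transpose} is the table $f^\top$ of shape $(b,a)$ with $f^\top(j,i)=f(i,j)$. We call $f$ \emph{symmetric} if $f=f^\top$, and \emph{trivial} if $f(i,j)$ depends only on $i+j$.
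\end{definition}

We deliberately allow constant tables and the shapes $(0,n)$ and $(n,0)$. All of these tables are trivial, so they need no separate treatment.

\begin{lemma}
\label{lemma_tables}
The isomorphism classes of bipartite simple games with $n$ players correspond bijectively to the sets $\{f,f^\top\}$, where $f$ is a non-trivial table.
\end{lemma}

\begin{proof}
If $v$ is bipartite with classes $A$ and $B$, then
\begin{equation}
  \label{eq_table}
  v(S)=f\big(|S\cap A|,|S\cap B|\big)\qquad\text{for all }S\subseteq N
\end{equation}
holds for a unique table $f$ of shape $(|A|,|B|)$. It is non-trivial since not all players are equivalent. Exchanging the names $A$ and $B$ transposes $f$, and isomorphisms map classes onto classes. Thus $\{f,f^\top\}$ depends only on the isomorphism class of $v$.

If two games give the same set $\{f,f^\top\}$, name their classes $A,B$ and $A',B'$ so that the tables agree. By (\ref{eq_table}), any bijection that maps $A$ onto $A'$ and $B$ onto $B'$ is an isomorphism.

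Finally, given a non-trivial table $f$ of shape $(a,b)$, split $N$ into sets $A$ and $B$ of sizes $a$ and $b$, and define $v$ by (\ref{eq_table}). As $f$ is weakly increasing and not constant, $v$ is a simple game. Any two players in $A$ are equivalent, as are any two in $B$. Not all players are equivalent, since $f$ is non-trivial. Hence the classes of $v$ are exactly $A$ and $B$.
\end{proof}

\begin{example}
\label{ex_table}
In the game of \cite[Example~2]{note} we have $|A|=4$ and $|B|=2$, and a coalition wins iff it has at least three members, at least two of them from $A$. Its table is shown below, with $i$ increasing to the right and $j$ increasing upwards.
\begin{center}
\setlength{\unitlength}{8mm}
\begin{picture}(5,3.1)
  \thinlines
  \multiput(0,0)(1,0){6}{\line(0,1){3}}
  \multiput(0,0)(0,1){4}{\line(1,0){5}}
  \multiput(0,0)(1,0){3}{\makebox(1,1){$0$}}
  \multiput(3,0)(1,0){2}{\makebox(1,1){$1$}}
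  \multiput(0,1)(1,0){2}{\makebox(1,1){$0$}}
  \multiput(2,1)(1,0){3}{\makebox(1,1){$1$}}
  \multiput(0,2)(1,0){2}{\makebox(1,1){$0$}}
  \multiput(2,2)(1,0){3}{\makebox(1,1){$1$}}
  \linethickness{2.2pt}
  \put(0,3){\line(1,0){2}}
  \put(2,3){\line(0,-1){2}}
  \put(2,1){\line(1,0){1}}
  \put(3,1){\line(0,-1){1}}
  \put(3,0){\line(1,0){2}}
\end{picture}
\end{center}
The bold path separates the zeros from the ones. Writing $R$ for a step to the right and $D$ for a step down, it spells the word $RRDDRDRR$ of length $n+2=8$.
\end{example}

\section{Enumeration results}
\label{sec_enumeration}

While \cite{note} counts separately for each number of minimal winning vectors, the path from Example~\ref{ex_table} lets us count the tables of all shapes in one step.

\begin{lemma}
\label{lemma_words}
There are $2^{n+2}-2$ tables in total. If $n$ is even, then exactly $2^{n/2+1}$ of them are symmetric.
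\end{lemma}

\begin{proof}
Write $f(i,j)$ into the unit square with lower left corner $(i,j)$. A filling with zeros and ones is a table of shape $(a,b)$ iff the zeros of each column $i$ occupy its lowest $h_i$ squares, where $b+1\ge h_0\ge\dots\ge h_a\ge 0$. These sequences correspond bijectively to the paths from $(0,b+1)$ to $(a+1,0)$ with steps $R=(1,0)$ and $D=(0,-1)$, the path crossing column $i$ at height $h_i$. So the tables of shape $(a,b)$ correspond to the words with $a+1$ letters $R$ and $b+1$ letters $D$. As the shape varies, we obtain every word of length $n+2$ exactly once, except for $R\cdots R$ and $D\cdots D$.

The path separates the zeros from the ones, so transposing the table reflects the path in the main diagonal. This reverses the word and swaps $R$ with $D$. For even $n$, a word is fixed by this operation iff its second half is its first half reversed and swapped. The $n/2+1$ letters of the first half can be chosen freely, and the resulting word always contains both letters.
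\end{proof}

\begin{theorem}[{Kurz and Samaniego \cite[Theorem~2]{note}}]
\label{thm_main}
Let $n\ge 2$. Up to isomorphism, the number of simple games with $n$ players and exactly two equivalence classes of players equals
$$
  \begin{cases}
    2^{n+1}-\dfrac{n^2+3n+4}{2} & \text{for odd } n,\\[3mm]
    2^{n+1}+2^{n/2}-\dfrac{n^2+4n+6}{2} & \text{for even } n.
  \end{cases}
$$
\end{theorem}

\begin{proof}
Along the chain $(0,0),\dots,(a,0),\dots,(a,b)$ the sum $i+j$ runs through $0,\dots,n$, and every table is weakly increasing. So each of the $n+1$ shapes has exactly $n+2$ trivial tables, one for each quota $q\in\{0,\dots,n+1\}$, given by $f(i,j)=1$ iff $i+j\ge q$. By Lemma~\ref{lemma_words}, the number of non-trivial tables is
$$
  T=2^{n+2}-2-(n+1)(n+2).
$$
Let $F$ be the number of symmetric ones among them. A symmetric table has $a=b$, so $F=0$ for odd $n$. For even $n$, all $n+2$ trivial tables of shape $(n/2,n/2)$ are symmetric, so Lemma~\ref{lemma_words} gives
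$$
  F=2^{n/2+1}-(n+2).
$$
Transposition pairs up the other $T-F$ non-trivial tables. By Lemma~\ref{lemma_tables}, the number of games is therefore $F+(T-F)/2=(T+F)/2$, which is the stated expression.
\end{proof}

For $n=2,\dots,6$ we obtain $1$, $5$, $17$, $42$, and $103$ games. The numbers $T$ and $F$ agree with the two auxiliary counts in \cite[Proposition~1 and Lemma~4]{note}.

The same argument also counts the games with prescribed class sizes $a\ge b\ge 1$, where $a+b=n$. There are $\binom{n+2}{a+1}$ words with $a+1$ letters $R$ and $b+1$ letters $D$, so the number of non-isomorphic bipartite simple games with these class sizes is
$$
  \binom{n+2}{a+1}-(n+2)\quad\text{if }a>b,
  \qquad
  \frac12\binom{n+2}{a+1}+2^{a}-(n+2)\quad\text{if }a=b.
$$

\end{document}
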